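# On the Price of Least Favorable Distributions for $f$-Divergence Balls in Robust Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density bands admit distributions that are least favorable at every sample size, whereas $f$-divergence balls in general do not. This paper determines how many observations are lost when two balls are replaced by the best possible model that covers them and admits such distributions. The replacement may be preceded by any randomized processing of blocks of $k$ observations. For every pair of nominal distributions, the loss is characterized by the narrowest range of likelihood ratios on which the balls cannot produce a tie. In the worst case, if the radius is a fraction $\kappa$ of the radius at which the balls meet and $1/\kappa$ is not an integer, a problem that requires $n$ observations turns into one that requires
$$n\,(n/k)^{1/\lfloor 1/\kappa\rfloor}.$$
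This holds up to constants for fixed $k$, and up to one logarithmic factor for all $k\le n$. For $k=1$, the loss factor is bounded over all nominals if and only if $\kappa=O(1/\log n)$.

## 1. Introduction

Classical robust detection reduces a composite testing problem to a simple one. For $\varepsilon$-contamination [1], for density bands [3, 4], and for sets dominated by 2-alternating capacities [2], one pair of distributions is least favorable for all thresholds and all sample sizes. This pair provides both the minimax test and its exact error probabilities.

Model mismatch is often described by $f$-divergence balls instead [5, 6, 8]. Their least favorable distributions depend on the threshold and do not carry over from one observation to several. Fauß, Zoubir and Poor [7] showed that the single sample least favorable distributions of two balls are least favorable, at every sample size, for two suitably chosen density bands. Minimax optimality can therefore be recovered by changing the uncertainty model. They asked whether one of the two models is a relaxation of the other, and whether other models are related in a similar way.

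Containment matters because an error guarantee transfers to the balls only if the new model covers them. The bands of [7] need not do so. Section 6 gives a Gaussian example in which the error probability of the band test tends to one inside the ball. This leads to the question studied here: *can the balls be covered by some model with least favorable distributions at every sample size, and how many additional observations does this take?*

Earlier work does not answer this question. The sample complexity of testing between convex sets is governed by their Hellinger distance [9], and tests with optimal error exponents are known for divergence balls [10]. The relation between asymptotic and finite sample least favorability is studied in [11, 12]. Sample complexities of different uncertainty models are compared in [13], for three contamination models that all have least favorable distributions. The closest quantitative results concern quantization. Pensia, Jog and Loh [14] showed that reducing each observation to one bit costs only a logarithmic factor for simple hypotheses and for total variation balls; see also [15]. Since intervals of Bernoulli distributions always have least favorable pairs, one might expect a logarithmic answer to the question above.

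It is shown below that the loss can be polynomial, however small the ratio $\kappa$ is fixed. The main theorem characterizes the loss for each pair of nominals. Its lower bound applies to all covering models at once. Its upper bound is attained by two density bands on a binary alphabet. The worst case exponent and the range of radii without loss are then derived.

Sections 2 and 3 introduce the testing problem and the uncertainty models. Section 4 contains the results and their proofs, which are discussed in Section 5. Section 6 closes with two signal detection examples.

## 2. Minimax Optimal Detection

Distributions are written in upper case and their densities, with respect to a $\sigma$-finite measure, in lower case. Let $\mathcal Q_0,\mathcal Q_1$ be two sets of distributions. Under hypothesis $\mathcal H_i$, the observations are independent and each has some distribution in $\mathcal Q_i$. The *sample complexity* $N(\mathcal Q_0,\mathcal Q_1)$ is the smallest number of observations for which some test has worst case error probabilities that sum to at most $1/4$.

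**Definition 1.** A pair $(Q_0,Q_1)\in\mathcal Q_0\times\mathcal Q_1$ is *fixed sample size least favorable* if a version $l$ of $q_1/q_0$ satisfies
$$H_0[l>\lambda]\le Q_0[l>\lambda],\qquad H_1[l>\lambda]\ge Q_1[l>\lambda]$$
for all $\lambda$ and all $H_i\in\mathcal Q_i$.

The likelihood ratio tests of such a pair are minimax optimal at every sample size [1, 2].

Two distances are used:
$$d^2(H,H')=\int(\sqrt h-\sqrt{h'})^2,\qquad \Delta(H,H')=\int\frac{(h-h')^2}{h+h'}.$$
They satisfy $d^2\le\Delta\le2d^2$. The Hellinger distance $d$ is a metric that dominates total variation, and $d^2$ is subadditive over products. By the Cauchy–Schwarz inequality,
$$|E_Hg-E_{H'}g|^2\le\Delta(H,H')\,(E_Hg^2+E_{H'}g^2).\tag{1}$$
The sample complexity of two simple hypotheses equals $d^{-2}$ up to universal constants [9]. In the situation of Definition 1, therefore,
$$N(\mathcal Q_0,\mathcal Q_1)\asymp1/\Delta(Q_0,Q_1).\tag{2}$$

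Single sample tests with threshold $e^\tau$ are described by
$$K_\tau(H,H')=\int(h'-e^\tau h)_+=\sup_{0\le\delta\le1}\big(E_{H'}\delta-e^\tau E_H\delta\big).$$
This quantity does not increase under Markov kernels. Taking for $\delta$ the indicators of $\{l>e^\tau\}$ and $\{l\le e^{-\tau}\}$ shows that a pair as in Definition 1 satisfies
$$K_\tau(Q_0,Q_1)\le K_\tau(H_0,H_1),\qquad K_\tau(Q_1,Q_0)\le K_\tau(H_1,H_0)\tag{3}$$
for all $H_i\in\mathcal Q_i$. Finally, for every pair,
$$\Delta(Q_0,Q_1)\le2\int_0^1\big[K_\tau(Q_0,Q_1)+K_\tau(Q_1,Q_0)\big]\,d\tau.\tag{4}$$
This follows from the usual integral representation of divergences [16]. Explicitly, apply $v^2=2\int_0^1(|v|-\tau)_+\,d\tau$ to $v=(q_1-q_0)/(q_1+q_0)$ and use $(1+\tau)/(1-\tau)\ge e^\tau$.

## 3. Uncertainty Sets

Let $P_0\ne P_1$ be nominal distributions on $\mathcal X$ with densities with respect to $\mu$. The two balls are
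$$\mathcal P_i=\Big\{H\ll\mu:\ D_{f_i}(H\Vert P_i)=\int f_i(h/p_i)\,p_i\,d\mu\le\varepsilon\Big\},$$
with the convention $0f(z/0)=z\lim_{u\to\infty}f(u)/u$. Each $f_i\colon[0,\infty)\to\mathbb R$ is assumed to be convex, continuous, and three times continuously differentiable on $(0,\infty)$, with $f_i(1)=0$ and $f_i''(1)>0$. Subtracting a multiple of $u-1$ gives $f_i'(1)=0$, so that $f_i\ge0$. The Kullback–Leibler, $\chi^2$, squared Hellinger and Jensen–Shannon divergences are included. Unequal radii are covered by rescaling $f_1$.

The *critical radius* $\varepsilon_c$ is the infimum of the radii at which the balls intersect. The sample complexity of the balls is denoted by $N^*=N(\mathcal P_0,\mathcal P_1)$.

A density band is a set of the form $\{H:p'\le h\le p''\}$. The following definition admits bands, capacities, and every other model with least favorable distributions. As in [7], a single sample may be vector-valued.

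**Definition 2.** A *$k$-relaxation* of the balls consists of a Markov kernel $W$ from $\mathcal X^k$ to an arbitrary measurable space, and two sets $\mathcal Q_0,\mathcal Q_1$ of distributions on that space, such that:

1. $(H^1\otimes\dots\otimes H^k)W\in\mathcal Q_i$ whenever $H^1,\dots,H^k\in\mathcal P_i$;
2. $\mathcal Q_0,\mathcal Q_1$ admit a fixed sample size least favorable pair.

Its cost, counted in original observations, is $kN(\mathcal Q_0,\mathcal Q_1)$. The smallest cost of a $k$-relaxation is denoted by $N_k$.

Every relaxation yields a test for the balls, so $N_k\ge N^*$. To describe $N_k$, put
$$P=\frac{P_0+P_1}2,\qquad s=\frac{p_1-p_0}{p_1+p_0},\qquad\sigma^2=E s^2,\qquad n=\sigma^{-2},\qquad\sigma_k=\sqrt k\,\sigma.$$
Here $E$ without a subscript refers to $P$, and $s=0$ where $p=0$. Thus $p_0=(1-s)p$ and $p_1=(1+s)p$, and $s$ is an increasing function of the nominal likelihood ratio. Since $\Delta(P_0,P_1)=2\sigma^2$, the nominal problem has sample complexity of order $n$.

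Changing the density $p_i$ to $zp$ has the pointwise cost
$$F_0(z)=(1-s)f_0\Big(\frac z{1-s}\Big),\qquad F_1(z)=(1+s)f_1\Big(\frac z{1+s}\Big).$$

**Definition 3.** The *tie radius* of a measurable set $A\subset\mathcal X$ is
$$\rho(A)=\inf_z\ \max_{i=0,1}E[F_i(z);A],$$
where $z$ ranges over nonnegative measurable functions. A *window* of *ratio* $e^{t_2-t_1}\ge1$ is a set
$$\{x:\ t_1\le\operatorname{arsinh}(s(x)/\sigma_k)\le t_2\}.$$
The infimum of the ratios of all windows with $\rho(A)\ge r$ is denoted by $R_k(r)$, with $\inf\emptyset=\infty$.

Apart from normalization, $\rho(A)$ is the radius needed to make the two densities agree on $A$. It is monotone and subadditive in $A$. Clipping $z$ to $[1-|s|,1+|s|]$ increases neither cost, so $z$ can be restricted to this interval. Away from zero, a window of ratio $R$ is essentially a set $\{a\le\pm s\le Ra\}$. For $k\le n$, the whole space is a window of ratio at most $9n/k$, because $\operatorname{arsinh}x\le\log3x$ for $x\ge1$.

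## 4. Main Result

The letters $c,C$ denote positive constants that depend only on $f_0,f_1$ and may change from line to line. Dependence on $\eta$ or $\kappa$ is shown by a subscript, and $C_0$ is the fixed constant of Lemma 1 below. Throughout, $n\ge64$, $1\le k\le n$, and
$$L_k=\min\{k,\ 1+\log(n/k)\}.$$

**Theorem 1.** *For all nominals and all $\varepsilon,\eta>0$,*
$$\frac{c}{L_k}\,n\,R_k(\varepsilon-C_0\sigma^3)\ \le\ N_k\ \le\ C_\eta\,n\,R_k(\varepsilon+\eta\sigma^2).\tag{5}$$
*If the right-hand side is finite, it is achieved by two density bands on $\{0,1\}$, and $cn\le N^*\le C_\eta n$.*

The critical radius is of order $\sigma^2$, so the two arguments of $R_k$ differ by an arbitrarily small fraction of $\varepsilon_c$ when $\eta$ is small and $n$ is large. Up to this change of radius, and for fixed $k$, the factor $N_k/N^*$ is of the order of the smallest ratio of a window on which the balls cannot produce a tie.

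**Theorem 2.** *Fix $\kappa\in(0,1)$, let $J=\lfloor1/\kappa\rfloor$ and $\varepsilon=\kappa\varepsilon_c$, and let $n\ge C_\kappa$. Then $cn\le N^*\le C_\kappa n$, and the following hold.*

*(a) If $1/\kappa$ is not an integer, all nominals satisfy $N_k\le C_\kappa\,n\,(n/k)^{1/J}$.*

*(b) For all such $n$ and $k$, there are nominals on at most $J+3$ points with $N_k\ge c_\kappa\,n\,(n/k)^{1/J}/L_k$.*

For $k=1$, the worst case is thus of order $n^2$ for $\kappa\in(\frac12,1)$, of order $n^{3/2}$ for $\kappa\in(\frac13,\frac12)$, of order $n^{4/3}$ for $\kappa\in(\frac14,\frac13)$, and so on. The last result locates the point at which the loss disappears.

**Theorem 3.** *Let $\varepsilon=\kappa\varepsilon_c$.*

*(a) If $\kappa\le c/\log n$, all nominals satisfy $N_1\le Cn$.*

*(b) For every $n$, there are nominals with $N_1\ge c\,n^{1+c\kappa}$ for all $\kappa\in(0,1)$.*

The proofs rest on two lemmas. The first constructs feasible distributions that tie on $A$ when $\rho(A)$ is below the radius. The second constructs a separating statistic supported on $A$ when $\rho(A)$ is above it. Let $G=\{|s|\le1/2\}$, and note that $P(G)\ge1-4\sigma^2\ge1/2$.

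**Lemma 1.** *Let $\beta_i=(f_i''(1)/2)^{1/2}$ and $\gamma=\big(2\beta_0\beta_1/(\beta_0+\beta_1)\big)^2$.*

*(a) $\Delta(H,P_i)\le C\,D_{f_i}(H\Vert P_i)$.*

*(b) $cE[s^2;A]\le\rho(A)\le CE[s^2;A]$ and $\big|\rho(A)-\gamma E[s^2;A]\big|\le CE|s|^3$.*

*(c) There is a constant $C_0$ with the following property. If $\rho(A)<\varepsilon-C_0\sigma^3$, there are $H_i\in\mathcal P_i$ with*
$$h_i=(z_i+b_i1_G)\,p,\qquad|z_i-1|\le|s|,$$
*where the $b_i$ are constants with $|b_i|\le2\sigma$, $z_0=z_1$ on $A$, and $z_0=1-s$, $z_1=1+s$ off $A$.*

*(d) $\rho(\mathcal X)\le\varepsilon_c\le\rho(\mathcal X)+C_0\sigma^3$. In particular, $c\sigma^2\le\varepsilon_c\le C\sigma^2$.*

*Proof.* (a) The inequality $f_i(u)\ge c(u-1)^2/(u+1)$ holds near $u=1$ because $f_i''(1)>0$, and elsewhere by convexity.

(b) Let $|z-1|\le|s|$. The inequality just used gives $F_0(z)+F_1(z)\ge cs^2$. Since $f_i(u)\le C(1-u)^2$ on $[0,1]$, the choice $z=1-|s|$ gives $F_i(z)\le Cs^2$. This proves the first claim.

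On $G$, Taylor's formula yields
$$F_0(z)=\beta_0^2(z-1+s)^2+O(|s|^3),\qquad F_1(z)=\beta_1^2(z-1-s)^2+O(|s|^3).$$
With these quadratic terms in place of $F_i$, the tie radius equals $\gamma E[s^2;A]$. Indeed, the triangle inequality in $L^2(P|_A)$ gives the lower bound, and $z=1+s(\beta_1-\beta_0)/(\beta_0+\beta_1)$ attains it. Off $G$, the quadratic terms and $F_i(1-|s|)$ are all $O(|s|^3)$, while $F_i\ge0$. The second claim follows.

(c) Choose $z$ with $|z-1|\le|s|$ whose two costs on $A$ are below $\varepsilon-C_0\sigma^3$. Set $z_0=z_1=z$ on $A$ and $b_i=(1-Ez_i)/P(G)$. Then $|b_i|\le2E|s|\le2\sigma\le1/4$. Hence $h_i$ is a density, and $h_i\ge p/4$ on $G$.

It remains to bound the cost of adding $b_i1_G$. Consider $i=0$; the other case is symmetric. On $G$, the ratio $u=h_0/p_0$ lies in $[1/6,7/2]$, and $|u-1|\le4|s|+4\sigma$. By convexity, the additional cost is at most $b_0E[f_0'(u);G]$. Moreover,
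$$E[f_0'(u);G]=f_0''(1)\int_G(h_0-p_0)\,d\mu+O(\sigma^2).$$
The integral equals $-\int_{G^c}(h_0-p_0)\,d\mu$, which is $O(\sigma^2)$ because $|h_0-p_0|\le2|s|p\le4s^2p$ off $G$. The additional cost is therefore at most $C_0\sigma^3$ for a suitable $C_0$.

(d) If $H$ belongs to both balls, then $z=h/p$ shows that $\rho(\mathcal X)\le\varepsilon$. Conversely, (c) with $A=\mathcal X$ gives $H_0=H_1$. ∎

**Lemma 2.** *If $\rho(A)\ge\varepsilon+\eta\sigma^2$, there is a function $\delta\colon\mathcal X\to[0,1]$ such that $\varphi=\delta s1_A$ satisfies*
$$E_{H_1}\varphi-E_{H_0}\varphi\ge c_\eta\sigma^2\qquad\text{for all }H_i\in\mathcal P_i.\tag{6}$$
*In addition, every $H\in\mathcal P_0\cup\mathcal P_1$ satisfies*
$$d^2(H,P)\le C\sigma^2,\qquad E_H\varphi^2\le C\sigma^2,\qquad|E_H\varphi-E\varphi|\le C\sigma^2.\tag{7}$$

*Proof.* For $s>0$ and $z,z'\in[1-s,1+s]$,
$$|F_1(z)-F_1(z')|\le\tfrac\eta2s^2+C_\eta|s||z-z'|.\tag{8}$$
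For $s\le1/2$, this holds because $|f_1'|\le Cs$ on the relevant interval. For $s>1/2$, it follows from the uniform continuity of $f_1$ on $[0,1]$. The same bound holds for $F_0$ when $s<0$.

Given $H_i\in\mathcal P_i$, let $z_i$ be $h_i/p$ clipped to $[1-|s|,1+|s|]$, and let $z=\min\{z_0,z_1\}$. Where $s>0$, the function $F_0$ is nondecreasing on this interval and (8) applies to $F_1$. Where $s<0$, the roles are reversed. In all cases,
$$F_i(z)\le F_i(z_i)+\tfrac\eta2s^2+C_\eta\big(s(z_1-z_0)\big)_+,\qquad i=0,1.$$
Clipping is monotone and 1-Lipschitz, so integration over $A$ gives
$$\rho(A)\le\varepsilon+\tfrac\eta2\sigma^2+C_\eta\int_A\big(s(h_1-h_0)\big)_+\,d\mu.$$
Consequently,
$$\inf_{H_0,H_1}\ \max_{0\le\delta\le1}\int_A\delta s\,(h_1-h_0)\,d\mu\ge c_\eta\sigma^2.$$
The balls are convex, the functions $\delta$ form a weak\* compact convex subset of $L^\infty(\mu)$, and the objective is bilinear and separately continuous. Sion's minimax theorem [17] allows the infimum and maximum to be exchanged, which proves (6).

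By Lemma 1(b), $\varepsilon\le\rho(A)\le C\sigma^2$. Lemma 1(a) and the triangle inequality give the first bound in (7). The second follows from $h\le2p+2(\sqrt h-\sqrt p)^2$ and $|\varphi|\le|s|\le1$. The third follows from (1). ∎

### Proof of Theorem 1: lower bound

The nominals are feasible, so $N_k\ge N^*\ge cn$. Put $R=R_k(\varepsilon-C_0\sigma^3)/10$. If $R<1$, nothing remains to be shown. If $R=\infty$, the balls intersect by Lemma 1(c), and $N_k=\infty$. It can therefore be assumed that $1\le R\le n/k=\sigma_k^{-2}$. Lemma 1(c) then applies to every window of ratio at most $9R$.

Let $(Q_0,Q_1)$ be the least favorable pair of a $k$-relaxation. By (3) and data processing,
$$K_\tau(Q_0,Q_1)\le K_\tau(H_0^{\otimes k},H_1^{\otimes k})\qquad\text{for all }H_i\in\mathcal P_i.\tag{9}$$
The pair on the left is fixed, while the pair on the right can be chosen anew for each threshold. Let $L=24L_k$ and $\tau=La$ with $0<a\le1/L$. It will be shown that
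$$K_{La}(Q_0,Q_1)\le\begin{cases}C\sigma_k,&a<\sigma_k/R,\\[2pt]2kE[s;\,s>Ra]+C\sigma_k^4,&a\ge\sigma_k/R.\end{cases}\tag{10}$$
The first case follows by inserting the nominals into (9), since $K_\tau\le d$ for $\tau\ge0$.

*Choice of the tie.* In the second case, take
$$A=\begin{cases}\{-\sigma_k^2/a\le s\le Ra\},&\sigma_k/R\le a<\sigma_k,\\[2pt]\{a\le s\le Ra\},&a\ge\sigma_k.\end{cases}$$
The first window has ratio at most $(3\sigma_k/a)(3Ra/\sigma_k)=9R$, and the second has ratio at most $R$. Let $H_0,H_1$ be given by Lemma 1(c). Write $B=\{s>Ra\}$ for the region above the window and $B'$ for the region below it.

*The region above the window.* The excess mass on $B$ is split off, as in composition arguments for approximate differential privacy [18]. Let $g=h_1-2sp1_B$. Then $0\le g\le h_1$, and $g$ has mass $1-2E[s;B]$. Therefore
$$K_{La}(H_0^{\otimes k},H_1^{\otimes k})\le2kE[s;B]+I,\qquad I=\int\big(g^{\otimes k}-e^{La}h_0^{\otimes k}\big)_+.$$
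It remains to show that $I\le C\sigma_k^4$.

*The remainder.* By construction,
$$g-h_0=\big(2s1_{B'}+(b_1-b_0)1_G\big)p.$$
Since $h_0$ and $h_1$ have the same mass,
$$b_1-b_0=-\frac{2E[s;B\cup B']}{P(G)}\le4E[|s|;B'].$$
On $B'$ one has $s<a\le1/24$, so $h_0\ge p/4$ on $G\cup B'$. Hence $g=(1+u)h_0$ for a function $u$ that vanishes off $G\cup B'$ and satisfies
$$u\ge-1,\qquad E_{H_0}u\le0,\qquad E_{H_0}u^2\le C\sigma^2.$$

If $a<\sigma_k$, then $s<-\sigma_k^2/a$ on $B'$, which gives $E[|s|;B']\le\sigma^2a/\sigma_k^2=a/k$. Thus $u\le16a/k$, and $I=0$.

If $a\ge\sigma_k$, then $u\le4(2a+4\sigma)\le24a$. When $L_k=k$, this again gives $I=0$. Otherwise $e^{-L}\le\sigma_k^4$. For $y\ge0$ and $-1\le u\le24a$,
$$(y-e^{La})_+\le e^{-L}y^{1+1/a},\qquad(1+u)^{1+1/a}\le1+(1+1/a)u+Cu^2/a^2,$$
the latter by Taylor's formula. It follows that
$$I\le e^{-L}(1+C\sigma^2/a^2)^k\le e^{-L}\exp(C\sigma_k^2/a^2)\le C\sigma_k^4.$$
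This proves (10).

*Integration over the threshold.* Since $\int_0^\infty E[s;s>Ra]\,da\le\sigma^2/R$ and $\sigma_k^2\le1/R$, the bound (10) gives
$$\int_0^1K_\tau(Q_0,Q_1)\,d\tau\le CL\,\sigma_k^2/R.$$
Exchanging the hypotheses replaces $s$ by $-s$ and gives the same bound for $K_\tau(Q_1,Q_0)$. By (4), $\Delta(Q_0,Q_1)\le CL_k\sigma_k^2/R$. By (2), the relaxation costs at least $ckR/(L_k\sigma_k^2)=cnR/L_k$. ∎

### Proof of Theorem 1: upper bound

Let $A$ be a window with endpoints $t_1\le t_2$, ratio $R=e^{t_2-t_1}$, and $\rho(A)\ge\varepsilon+\eta\sigma^2$. After exchanging the hypotheses if necessary, $t_1+t_2\ge0$. Take $\varphi$ from Lemma 2. By (6), (7) and Chebyshev's inequality, a threshold test on $\sum_j\varphi(X_j)$ shows that $N^*\le C_\eta n$.

The relaxation is obtained by clipping the sum over a block and rounding it to one bit. Put
$$\xi=\varphi-E\varphi,\qquad S=\sum_{j=1}^k\xi(X_j),\qquad U=3\sigma_ke^{-t_1},\qquad V=3\sigma_ke^{t_2}.$$
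Then $U\le V$ and $UV=9R\sigma_k^2$. Let $T$ be $S$ clipped to $[-MU,MV]$, where $M\ge2$ is chosen below. Let $\mathbb E$ denote expectation under any product of $k$ feasible distributions. By (7),
$$|\mathbb ES|\le C\sigma_k^2,\qquad\sum_j\mathbb E\,\xi(X_j)^2\le C\sigma_k^2.\tag{11}$$

*Effect of clipping.* The next step is to prove
$$\mathbb E(S-T)^2\le Ce^{-M}\sigma_k^2,\qquad\mathbb ET\le CU.\tag{12}$$
Since $t_2\ge0$ and $|E\varphi|\le\sigma$, one has $\xi\le V$ and $\sigma_k\le V$. The inequality $e^w\le1+w+w^2$ for $w\le1$, together with independence and (11), gives
$$\mathbb Ee^{S/V}\le\exp\big(\mathbb ES/V+C\sigma_k^2/V^2\big).$$
Here $|\mathbb ES|/V\le C\sigma_k/V\le C$, so
$$\mathbb E\big[e^{S/V}-1-S/V\big]\le C\sigma_k^2/V^2.$$
Since $(w-M)_+^2\le4e^{-M}(e^w-1-w)$ for all real $w$, it follows that $\mathbb E(S-MV)_+^2\le Ce^{-M}\sigma_k^2$.

If $t_1\le1$, then $-\xi\le U$ and $\sigma_k\le U$. The same argument bounds the lower tail, which proves the first part of (12). It also gives $\mathbb ET\le C\sigma_k\le CU$.

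If $t_1>1$, then $\varphi\ge0$ and $s\ge\sigma_k\sinh t_1$ on $A$. Hence
$$-S\le kE\varphi\le\sigma_k/\sinh t_1\le U.$$
No clipping occurs at the lower end, so the first part of (12) holds and $\mathbb ET\le\mathbb ES\le C\sigma_k^2$. Because $A$ is nonempty, $\sigma_k\sinh t_1\le1$, and therefore $\sigma_k^2\le U$. This completes the proof of (12).

Let $\mathbb E_0,\mathbb E_1$ refer to arbitrary products of distributions from $\mathcal P_0$ and $\mathcal P_1$, respectively. By (7), the $\Delta$-distance of these products is at most $C\sigma_k^2$. Using (6), and applying (1) to $S-T$, gives
$$\mathbb E_1T-\mathbb E_0T\ge c_\eta\sigma_k^2-Ce^{-M/2}\sigma_k^2\ge\tfrac12c_\eta\sigma_k^2$$
for a sufficiently large $M$ that depends only on $\eta,f_0,f_1$.

*Rounding.* Let $W$ output $1$ with probability $(T+MU)/(M(U+V))$, and $0$ otherwise. Let $\pi_0$ be the supremum of the probability of output $1$ under $\mathcal H_0$, and $\pi_1$ its infimum under $\mathcal H_1$. The last display and (12) imply
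$$\pi_1-\pi_0\ge c_\eta\sigma_k^2/V,\qquad\pi_1\le CU/V.$$
The sets
$$\mathcal Q_0=\{\operatorname{Ber}(\pi):\pi\le\pi_0\},\qquad\mathcal Q_1=\{\operatorname{Ber}(\pi):\pi\ge\pi_1\}$$
are density bands on $\{0,1\}$ with least favorable pair $Q_i=\operatorname{Ber}(\pi_i)$. They form a $k$-relaxation, and
$$\Delta(Q_0,Q_1)\ge\frac{(\pi_1-\pi_0)^2}{2\pi_1}\ge c_\eta\frac{\sigma_k^4}{UV}\ge c_\eta\frac{\sigma_k^2}R.$$
By (2), its cost is at most $C_\eta nR$. Choosing $A$ with $R\le2R_k(\varepsilon+\eta\sigma^2)$ completes the proof. ∎

### Proof of Theorem 2

By Lemma 1(d), $\rho(\mathcal X)\ge\varepsilon+c_\kappa\sigma^2$ for $n\ge C_\kappa$. The bounds on $N^*$ follow from Theorem 1.

(a) Cover $\mathcal X$ by $J$ windows of ratio $(9n/k)^{1/J}$. By subadditivity, one of them satisfies
$$\rho(A)\ge\rho(\mathcal X)/J\ge(\varepsilon_c-C_0\sigma^3)/J\ge\varepsilon+c_\kappa\sigma^2,$$
where the last step uses $1/J>\kappa$ and $n\ge C_\kappa$. Now apply (5).

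(b) Every symmetric distribution of $s$ on $[-1,1]$ defines two nominals through $p_0=(1-s)p$ and $p_1=(1+s)p$. The construction divides $Es^2$ equally among $J+1$ widely separated clusters.

Let $\theta\in(0,1/2)$ be a small constant, to be chosen depending on $\kappa,f_0,f_1$. Define $\Lambda$ by $\sigma_k\sinh(J\Lambda/2)=\theta$. If $\Lambda<2$, then $n/k\le C_\kappa$, and the claim follows from $N_k\ge cn$ with $s=\pm\sigma$.

Otherwise, put $t_j=(j-J/2)\Lambda$ for $j=0,\dots,J$, and define the clusters as follows.

- If $t_j\ne0$, cluster $j$ is the point $s_j=\sigma_k\sinh t_j$, with probability $\sigma^2/((J+1)s_j^2)$.
- If $t_j=0$, cluster $j$ consists of the points $\pm\sigma$, each with probability $1/(2(J+1))$.

Each cluster has probability at most $1/(J+1)$, and the remaining mass is placed at $s=0$. Each cluster contributes $\sigma^2/(J+1)$ to $Es^2$. Moreover, $|s|\le\theta$ and $\sigma\le\theta$.

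A window of ratio less than $e^{\Lambda-1}$ meets at most one cluster. For such a window, Lemma 1(b,d) gives
$$\rho(A)\le\Big(\frac\gamma{J+1}+C\theta\Big)\sigma^2,\qquad\varepsilon-C_0\sigma^3\ge(\kappa\gamma-C\theta)\sigma^2.$$
Since $\kappa>1/(J+1)$, the first bound is smaller than the second for small $\theta$. Therefore
$$R_k(\varepsilon-C_0\sigma^3)\ge e^{\Lambda-1}\ge e^{-1}(\theta/\sigma_k)^{2/J}=c_\kappa(n/k)^{1/J},$$
and (5) proves the claim. ∎

### Proof of Theorem 3

(a) The relaxation combines dyadic binning, as in [14], with capacities that are concave functions of a probability measure, as in [19]. Let $W$ report which of the sets
$$\{|s|\le\sigma/2\},\qquad\{2^{j-1}\sigma<\pm s\le2^j\sigma\},\quad j\ge0,$$
contains the observation. There are $m\le C\log n$ nonempty bins. On each bin other than the first, $s$ has constant sign and varies by a factor of at most two. Hence
$$\Delta(P_0W,P_1W)\ge\tfrac12E[s^2;|s|>\sigma/2]\ge\tfrac38\sigma^2.$$

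By Lemma 1(a), $\Delta(H,P_i)\le\omega:=C\varepsilon$ for $H\in\mathcal P_i$. Let $Z$ be an event, $x=P_i(Z)$ and $y=|H(Z)-x|$. Applying (1) to $1_Z-x$ gives $y^2\le\omega(2x(1-x)+y)$. Therefore
$$H(Z)\le w(x):=\min\big\{1,\ x+\sqrt{2\omega x(1-x)}+\omega\big\}.$$
The function $w$ is concave and nondecreasing. For sets $Z$ of bins, define $v_i(Z)=w(P_iW(Z))$ if $Z\ne\emptyset$, and $v_i(\emptyset)=0$. Then $v_i$ is a normalized, monotone and submodular set function, that is, a 2-alternating capacity. The Huber–Strassen theorem [2, Theorem 4.1] states that the sets $\mathcal Q_i=\{Q:Q\le v_i\}$ admit a pair $(Q_0,Q_1)$ as in Definition 1. They thus form a 1-relaxation.

Consider a bin with probability $x$ under $P_iW$ and $q$ under $Q_i$. The constraints for this bin and its complement give $|q-x|\le\sqrt{2\omega x}+\omega$. Treating $x\ge\omega$ and $x<\omega$ separately shows that $(q-x)^2/(q+x)\le6\omega$. Thus $\Delta(Q_i,P_iW)\le6m\omega$, and
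$$d(Q_0,Q_1)\ge\sqrt{3/16}\,\sigma-2\sqrt{6m\omega}.$$
Since $m\omega\le C\kappa\sigma^2\log n$, the right-hand side is at least $\sigma/4$ when $\kappa\log n$ is small enough. The claim follows from (2).

(b) Let $m=\lfloor\log_2(1/\sigma)\rfloor$. For $0\le j<m$, give each of the points $s=\pm2^j\sigma$ probability $4^{-j}/(2m)$, and place the remaining mass at zero. Each nonzero point contributes $\sigma^2/(2m)$ to $Es^2$, and a window of ratio $R$ contains at most $1+2\log R$ of them. By Lemma 1(b) and $\sigma\le C/\log n$,
$$\rho(A)+C_0\sigma^3\le C\sigma^2\,\frac{1+\log R}{\log n}.$$
Since $\varepsilon\ge c\kappa\sigma^2$, it follows that $R_1(\varepsilon-C_0\sigma^3)\ge c\,n^{c\kappa}$. Now apply (5). ∎

## 5. Discussion

The equivalence in [7] concerns one threshold at a time. At a given threshold, the least favorable densities spend their divergence budget on making the likelihood ratio constant on one region. A model with fixed sample size least favorable distributions must account for the ties at all thresholds with a single pair, although no pair in the balls can afford all of them. Theorem 1 measures the resulting loss.

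The case $\kappa>1/2$ of Theorem 2 shows the mechanism on three points. There is one common outcome, one rare outcome that favors $\mathcal H_1$, and one that favors $\mathcal H_0$. The balls can neutralize either rare outcome, but not both, so order $n$ observations suffice. Neutralizing the first leaves a likelihood ratio of at most $1+O(1/n)$. Neutralizing the second leaves one of at least $1-O(1/n)$. By (3), the least favorable pair of any 1-relaxation obeys both bounds, and so requires order $n^2$ observations.

The upper bound shows how a single sample minimax test can be repeated with a guarantee on the original balls. For $k=1$, the kernel $W$ in the proof is a randomized decision rule with worst case level $\pi_0$ and worst case power $\pi_1$. Replacing it by the minimax Neyman–Pearson rule of the same level leaves the two bands valid. It is therefore enough to count the *decisions* of a suitable single sample minimax test. Up to the constants and the change of radius in (5), no 1-relaxation has a smaller cost.

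Conversely, any rule that reduces a block to one bit maps the balls onto two intervals of Bernoulli distributions. If these are separated, their nearest endpoints are least favorable. Theorems 1 and 2 therefore also describe the number of observations needed by identical one-bit sensors with $k$ observations each. In particular, the logarithmic bound of [14] for total variation balls does not extend to the balls considered here for any fixed $\kappa>0$.

Two gaps remain. For growing block lengths, the bounds differ by the factor $L_k$. When $1/\kappa$ is an integer $J$, Theorem 2 and monotonicity in the radius only place the worst case exponent of $n/k$ between $1/J$ and $1/(J-1)$.

## 6. Example

Consider the detection of the sign of a constant signal $\pm\theta$ in additive noise, with Kullback–Leibler balls of equal radius.

**Gaussian noise.** Let $P_0=\mathcal N(-\theta,1)$ and $P_1=\mathcal N(\theta,1)$, and let $[x]_y$ denote $x$ clipped to $[-y,y]$. The single sample solution for the sum of the error probabilities has the form found in [5]:
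$$\delta^*(x)=\frac12+\frac{[x]_y}{2y},\qquad q_0\propto p_0e^{\theta[x]_y},\qquad q_1\propto p_1e^{-\theta[x]_y}.$$
The corresponding radius is $\varepsilon(y)=D_{\mathrm{KL}}(Q_0\Vert P_0)$. Indeed, these exponential tilts maximize the error probabilities of $\delta^*$ over the balls, and $\delta^*$ is a likelihood ratio test for
$$\log(q_1/q_0)=2\theta(x-[x]_y).$$
The test for the equivalent bands of [7] compares the sum of this statistic with a fixed threshold.

Let $h$ equal $p_0$ on $[-y,y]$ and $p_1$ elsewhere. By symmetry, $h$ is a density. As $y\to\infty$, $D_{\mathrm{KL}}(H\Vert P_0)$ tends to zero, whereas $Q_0\to\mathcal N(0,1)$, so that $\varepsilon(y)$ stays bounded away from zero. Hence $H\in\mathcal P_0$ for large $y$. However, $E_H\log(q_1/q_0)>0$, so the type I error probability of the band test under $H$ tends to one with the sample size.

A valid relaxation is nevertheless inexpensive in this problem. Here $s=\tanh(\theta x)$, and $E|s|^3=O(\sigma^3)$ as $\theta\to0$. The window $\{|s|\le M\sigma\}$ thus carries all but a fraction $O(1/M)$ of $Es^2$. Lemma 1 and Theorem 1 give $N_1\asymp N^*\asymp n$ for every fixed $\kappa<1$.

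**Triangular noise.** Now let
$$p_0(x)=(1-|x+\theta|)_+,\qquad p_1(x)=(1-|x-\theta|)_+,$$
and let $\theta\to0$. For $\theta\le|x|\le1-\theta$, one has $p=1-|x|$ and $|s|=\theta/(1-|x|)$. On each side of the origin, the measure $s^2\,dP$ is therefore $\theta^2$ times Lebesgue measure in the variable $\log|s|$, for $\theta/(1-\theta)\le|s|\le1$. The remaining values of $x$ contribute $O(\theta^2)$. Consequently,
$$\sigma^2\sim2\theta^2\log(1/\theta)\sim\theta^2\log n,\qquad E|s|^3=O(\theta^2)=o(\sigma^2).$$

The region $|s|\le\sigma_k$ contributes $\theta^2(\log k+O(\log\log n))$ to $Es^2$. Outside this region, a window of ratio $R\ge e$ contributes at most $\theta^2(\log R+O(1))$. The centered window attains the sum of these two terms until it covers the whole space. By Lemma 1(b,d), the largest tie radius of a window of ratio $R$ is
$$\Big(\min\Big\{1,\frac{\log(kR)}{\log n}\Big\}+o(1)\Big)\,\varepsilon_c.$$
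Applying Theorem 1 with arbitrarily small $\eta$ gives, for every fixed $\kappa\in(0,1)$ and $\varepsilon=\kappa\varepsilon_c$,
$$N^*\asymp n,\qquad N_k=n^{1+o(1)}\max\{1,\ n^\kappa/k\}.$$
In triangular noise, the best covering model with least favorable distributions for individual observations thus requires $n^{1+\kappa+o(1)}$ observations. Blocks of length $n^{\kappa-o(1)}$ are needed to remove the polynomial loss.

## References

[1] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[2] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, vol. 1, 1973.

[3] S. A. Kassam, "Robust hypothesis testing for bounded classes of probability densities," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[4] M. Fauß and A. M. Zoubir, "Old bands, new tracks—Revisiting the band model for robust hypothesis testing," *IEEE Trans. Signal Process.*, vol. 64, 2016.

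[5] B. C. Levy, "Robust hypothesis testing with a relative entropy tolerance," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] G. Gül and A. M. Zoubir, "Minimax robust hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[7] M. Fauß, A. M. Zoubir, and H. V. Poor, "On the equivalence of $f$-divergence balls and density bands in robust detection," arXiv:1804.05632, 2018.

[8] M. Fauß, A. M. Zoubir, and H. V. Poor, "Minimax robust detection: Classic results and recent advances," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[9] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

[10] G. Gül, "Asymptotically minimax robust likelihood ratio test," arXiv:2602.08174, 2026.

[11] G. Gül, "From asymptotic to finite-sample minimax robust hypothesis testing," arXiv:2602.19803, 2026.

[12] G. Gül, "A structural separation between Chernoff and convex-order optimality in robust testing," arXiv:2606.10977, 2026.

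[13] S. Vallinayagam, A. Pensia, and V. Jog, "On the sample complexity of robust binary hypothesis testing," arXiv:2605.24741, 2026.

[14] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," arXiv:2206.02765, 2022.

[15] H. Kazemi, A. Pensia, and V. Jog, "The sample complexity of distributed simple binary hypothesis testing under information constraints," arXiv:2506.13686, 2025.

[16] F. Liese and I. Vajda, "On divergences and informations in statistics and information theory," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[18] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," in *Proc. IEEE FOCS*, 2010.

[19] T. Bednarski, "On solutions of minimax test problems for special capacities," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 58, 1981.
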